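\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\NP}{\ensuremath{\mathcal{NP}}}
\newcommand{\PP}{\ensuremath{\mathcal{P}}}
\newcommand{\Sat}[2]{\textsc{$#1$-Sat-$#2$}}
\newcommand{\USat}[1]{\textsc{$#1$-Sat}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pad}{\operatorname{pad}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Unless $\PP=\NP$, Schaefer's dichotomy fails for every bound $s\geq 3$ on variable appearances.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite set $\Gamma$ of nonempty boolean relations, \Sat{\Gamma}{s} is the satisfiability problem in which every constraint applies a relation of $\Gamma$ to distinct variables and every variable appears at most $s$ times. Constants are not assumed to be available. Let $s_0$ be the least bound that admits an unsatisfiable instance. We show that Schaefer's dichotomy holds for all $s>s_0$, and also for $s=s_0\geq 3$ if the relations are monotone. Our main result is that in general every complexity within \NP\ occurs at $s_0$: for every $s\geq 3$ and every $L\in\NP$ there is a single boolean relation $R$ such that \Sat{R}{(s-1)} is trivial and \Sat{R}{s} is equivalent to $L$ under polynomial-time Turing reductions. If $\PP\neq\NP$, then for each $s\geq3$ some of these problems are \NP-intermediate, and it is undecidable which of them are \NP-complete.
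\end{abstract}

\section{Introduction}

Many variants of the satisfiability problem change abruptly when one more appearance per variable is allowed. Tovey \cite{Tovey} proved that {\sc 3-Sat} is trivial with three appearances, i.\,e., all instances are satisfiable, and \NP-complete with four. Kratochv\'il, Savick\'y and Tuza \cite{KST} established such a jump for every clause size $k\geq3$. Darmann and D\"ocker \cite{DD16} showed that {\sc Monotone 3-Sat} also jumps at four appearances, using a formula that forces the value of a variable and leaves one of its appearances unused. We ask how far this phenomenon reaches. Can all boolean satisfiability problems with a given bound on the appearances be classified as easy or \NP-complete?

A \emph{language} $\Gamma$ is a finite set of nonempty boolean relations. An instance of \USat{\Gamma} is a collection of constraints, each applying a relation of $\Gamma$ to a tuple of variables. \Sat{\Gamma}{s} is the restriction in which the variables of each constraint are distinct and each variable appears in at most $s$ constraints. We write $R$ for the language $\{R\}$. The \emph{threshold} $s_0=s_0(\Gamma)$ is the least $s$ for which \Sat{\Gamma}{s} has an unsatisfiable instance, or $\infty$ if there is none. A relation is \emph{unate} if every coordinate has a preferred value such that changing that coordinate to this value preserves membership. Clauses are unate, and so are all monotone (increasing or decreasing) relations.

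Schaefer \cite{Schaefer} proved that \USat{\Gamma} is in \PP\ if $\Gamma$ is $0$-valid, $1$-valid, Horn, dual Horn, bijunctive or affine. In all other cases it is \NP-complete, and we call $\Gamma$ \emph{hard}. Dalmau and Ford \cite{DF} showed that this classification holds for every bound $s\geq 3$, provided that $\Gamma$ contains both constants. Accordingly, research has concentrated on $s=2$ (see \cite{Feder,KKR}). Without constants, a hard language can give a problem that is neither trivial nor hard. {\sc Not-All-Equal 3-Sat} without negations and with three appearances has unsatisfiable instances, such as the Fano plane, but is in \PP\ \cite{PRS}. It becomes \NP-complete with four appearances \cite{DD19}.

We first show that the threshold is the only place where the classification can break down (Theorem~\ref{thm:jump}). For a hard language, \Sat{\Gamma}{s} is \NP-complete for all $s>s_0$, and also for $s=s_0\geq3$ if $\Gamma$ is unate. This part adapts arguments of \cite{KST,DF}. Our main result is that the threshold itself is unrestricted (Theorem~\ref{thm:main}). For every $s\geq3$, every problem in \NP\ is polynomial-time Turing equivalent to \Sat{R}{s} for some boolean relation $R$, of large arity, with $s_0(R)=s$. In particular, if $\PP\neq\NP$, there is a relation whose problem is trivial with three appearances, \NP-complete with five, and neither in \PP\ nor \NP-complete with four.

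\section{Hardness of \Sat{\Gamma}{s} for $s>s_0$}

Let $\Gamma$ be hard with $s_0<\infty$. Constraints on disjoint sets of variables can be satisfied simultaneously, so $s_0\geq2$. Take an unsatisfiable instance of \Sat{\Gamma}{s_0} and replace appearances by new variables, one at a time, until a satisfiable instance $\mathcal J$ is reached. Suppose that the last step replaced an appearance of $x$ by $x'$. In $\mathcal J$, the variable $x'$ appears once and $x$ appears at most $s_0-1$ times. Every solution of $\mathcal J$ has $x\neq x'$.

Assume first that both $(x,x')=(0,1)$ and $(x,x')=(1,0)$ occur in solutions, and let $s>s_0$. Given an instance of \USat{\Gamma}, replace each variable $v$ having $m$ appearances by $v_0,\ldots,v_{2m}$. For $1\leq i\leq 2m$, add a copy of $\mathcal J$ with $x'=v_{i-1}$ and $x=v_i$. This uses at most $s_0$ appearances of each $v_i$, and its only effect is that their values alternate. Using $v_2,v_4,\ldots,v_{2m}$ for the appearances of $v$ reduces \USat{\Gamma} to \Sat{\Gamma}{s}.

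Now assume that only one of the two pairs occurs, and let $s\geq\max(s_0,3)$. This is always the case for unate $\Gamma$: if $x'$ did not have the preferred value of its coordinate, we could change it and obtain $x=x'$. Fresh copies of $\mathcal J$ now allow us to pin any coordinate of a constraint to $0$ or to $1$. A coordinate can be projected away by placing a new variable there.

Since $\Gamma$ is not dual Horn, one of its relations is not closed under coordinatewise $\vee$. Among the relations with this property obtainable from it by pinning and projecting, let $R'$ have least arity. Take $a,a'\in R'$ with $a\vee a'\notin R'$. The tuples $a,a'$ agree nowhere, as otherwise we could pin a coordinate. So $a\vee a'$ is the all-ones tuple, and the arity is at least two. Projecting away any one coordinate gives a $\vee$-closed relation, so $R'$ contains every tuple with exactly one zero. Pinning all but two coordinates to $1$ yields a binary relation $B_1$ that contains $01$ and $10$ but not $11$. Dually, we obtain a relation $B_0$ that contains $01$ and $10$ but not $00$.

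The relation $\exists u\,(B_1(v,u)\wedge B_0(u,v'))$ contains $00$ and $11$ but not $10$, and it uses one appearance of each of $v$ and $v'$. A cycle of such gadgets makes any number of variables equal and leaves each of them a third appearance. Again, \USat{\Gamma} reduces to \Sat{\Gamma}{s}. Altogether, we obtain:

\begin{theorem}\label{thm:jump}
Let $\Gamma$ be a hard language. Then \Sat{\Gamma}{s} is trivial for $s<s_0$ and \NP-complete for $s>s_0$. If $\Gamma$ is unate and $3\leq s_0<\infty$, it is also \NP-complete for $s=s_0$.
\end{theorem}

\section{Complexity of \Sat{\Gamma}{s} for $s=s_0$}

Fix $s\geq3$ and $L\subseteq\{0,1\}^*$ in \NP. Replacing $L$ by $\{1w:w\in L\}$, we may assume that $L\neq\{0,1\}^*$. Put
\[
b:=6s^3\quad\text{and}\quad \varepsilon:=\frac{1}{10sb}.
\]

We first encode $L$ as a tiling problem in which every malformed input is a yes-instance. Each colour is then represented by a word of $n$ boolean variables, which is meant to be read by exactly $s$ constraints. The main task is to control instances that share their variables in any other way.

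Such instances cannot all be made satisfiable. If one variable of an unsatisfiable instance is split into its $s$ appearances, they must receive values that are not all equal. Networks of these not-all-equal conditions can force other appearances to agree, and this can be nested to any depth. We remove the nesting by two replacement rules and prove that whatever remains is satisfiable.

\paragraph*{Boards}

A \emph{tile system} consists of a finite set $C$ of colours, a finite set of labels, and a set of tiles $W_a\subseteq C^4$ for every label $a$. The four entries are the colours of the right, left, top and bottom side. A \emph{board} is a finite set $X$ of labelled cells with two partial injections $E,N$ from $X$ to $X$. A \emph{tiling} places a tile of $W_a$ on every cell with label $a$. The right colour of $x$ must equal the left colour of $Ex$, and the top colour of $x$ must equal the bottom colour of $Nx$, whenever these cells are defined. Connectivity refers to the adjacencies $\{x,Ex\}$ and $\{x,Nx\}$. A board is \emph{closed} if $E$ and $N$ are permutations.

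We construct a tile system with three layers. The first uses the standard encoding of computations by tiles \cite{vEB}, and the third is a variant of Tseitin's parity constraints \cite{Tseitin}. Encoding a machine on a grid in order to exclude a dichotomy goes back to Feder and Vardi \cite{FV}.

Let $M$ be a nondeterministic one-tape machine for $L$ with a polynomial time bound $p(m)\geq m+2$, which idles after accepting or rejecting. Let $\pad(w):=w\#^{p(|w|)}$, where $M$ reads $\#$ as a blank. Let $M'$ be a deterministic polynomial-time machine that stays within its input $u\in\{0,1,\#\}^*$, makes at least $|u|$ steps, and accepts exactly the words $\pad(w)$. It has no move after halting. Let $h(u)$ be its running time plus one.

Run $M$ and $M'$ on two tracks of a tableau, and permit a top row only when both are in an accepting state. This gives a finite set of tiles in which the tiles of the bottom row carry letters. A rectangle with bottom row $u$ can be filled if and only if
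\begin{equation}\label{eq:tableau}
u=\pad(w)\text{ for some }w\in L,\text{ and the height is }h(u).
\end{equation}
Give each tile a horizontal kind (left, middle or right) and a vertical kind (bottom, middle or top). A side has a special blank colour exactly if these kinds place it on the boundary. Non-blank colours pass the vertical kind along rows and the horizontal kind along columns. The bottom left tiles are called \emph{corners}. We also add a tile with four blank sides and no letter.

A label consists of a letter and a flag that says whether the cell is an \emph{origin}. The layers are as follows.
\begin{enumerate}
\item The cell carries one of the tiles just described. If the tile has a letter, it must be the letter of the cell.
\item The cell chooses bits $\beta,\beta_E,\beta_N,\beta',\beta''$. Its right, left, top and bottom colours are $(\beta_E,\beta')$, $(\beta,\beta_N)$, $(\beta_N,\beta'')$ and $(\beta,\beta_E)$. It is a \emph{defect} if $\beta'\neq\beta''$.
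\item Every side carries an element of $\mathbb Z_3$. The \emph{divergence} is right plus top minus left minus bottom. It is unrestricted at defects and at origins that carry a corner. Elsewhere it must be nonzero at origins and zero at all other cells.
\end{enumerate}

On a connected board, we can choose the third layer along a spanning tree. Hence prescribed divergences can always be realized if the board is not closed, since then some side is unmatched. On a closed connected board they can be realized exactly if their sum is zero. Using blank tiles and zero bits, we can therefore tile every connected board that is not closed. The same works for a closed connected board whose number of origins is not one.

On a closed board, the bits $\beta$ are arbitrary and determine $\beta'(x)=\beta(NEx)$ and $\beta''(x)=\beta(ENx)$. So a defect can be created exactly if $EN\neq NE$, in which case a connected board is again tileable.

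It remains to consider a closed connected board with $EN=NE$ and a single origin $o$. It is tileable exactly if the first layer can be chosen with a corner at $o$. Lift such a layer to $\mathbb Z^2$ by $\pi(i,j):=E^iN^jo$. The lift is periodic under the lattice $\pi^{-1}(o)$, which has finite index.

Going right from $(0,0)$ we eventually meet another corner, whose left side is blank. Before that we must meet a tile of kind right. Similarly, going up we meet a tile of kind top. The kinds now force a filled rectangle. It is a finite connected component with respect to non-blank sides, so it is disjoint from its translates by nonzero lattice vectors. Hence $\pi$ is injective on it. Conversely, a filled rectangle with matching letters on which $\pi$ is injective can be copied to the board and completed by blank tiles.

So the board is tileable exactly if the letters of $o,Eo,E^2o,\ldots$ begin with a word $u=\pad(w)$ such that $w\in L$ and $\pi$ is injective on the $|u|\times h(u)$ rectangle, by \eqref{eq:tableau}. Here $|u|\leq|X|$, and the only candidate for $w$ is the word preceding the first $\#$. Conversely, given $w$, we can write $u=\pad(w)$ on a row of the torus $\mathbb Z_{|u|}\times\mathbb Z_{h(u)}$, starting at its only origin. We summarize:

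\begin{lemma}\label{lem:board}
There is a tile system with the following properties.
\begin{enumerate}
\item[(a)] Every connected board that is not closed is tileable.
\item[(b)] Tileability of a closed connected board can be decided in polynomial time with at most one query to $L$.
\item[(c)] From $w$ one can compute in polynomial time a closed connected board, with $Ex\neq x\neq Nx$ for all $x$, that is tileable if and only if $w\in L$.
\end{enumerate}
\end{lemma}

\paragraph*{Not-all-equal systems}

From now on, a \emph{clause} is an $s$-tuple of variables, repetitions allowed. It is satisfied if its entries do not all have the same value. A \emph{system} is a collection of clauses in which each variable appears at most $s$ times, counted with multiplicity. We attach \emph{marks} to each variable so that its appearances and marks together number exactly $s$. A mark has the value of its variable. Components are those of the incidence graph, and a variable in no clause is a component by itself. Complementing a solution on a component gives another solution.

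Suppose that every clause has at least two different variables. By Hall's theorem, we can match the clauses to distinct variables occurring in them. Call the unmatched variables \emph{roots}. If a clause is matched to $x$, draw an arc $x\to y$ for each of its entries $y\neq x$. An assignment is a solution exactly if every non-root has an out-neighbour of the opposite value. This digraph was used by Seymour \cite{Seymour}.

If $x$ appears $a$ times in its matched clause, it has $s-a$ outgoing arcs, and its incoming arcs and marks also number $s-a$. Add a vertex $\infty$, an arc $\infty\to x$ for each mark on $x$, and $s$ arcs from each root to $\infty$. Now all in-degrees equal the out-degrees. If every component has a mark, there is an Euler tour. Cutting it at $\infty$ gives the following decomposition.
\begin{itemize}
\item[$(*)$] The arcs are partitioned into trails, possibly of length zero. One trail starts at each mark, every trail ends at a root, and exactly $s$ trails end at each root. Every variable lies on a trail.
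\end{itemize}
In particular, every variable reaches a root. Giving each non-root the value opposite to that of an out-neighbour closer to the roots yields a solution.

A component without marks has no roots, and its digraph is Eulerian, hence strongly connected. It is satisfiable exactly if it has a directed cycle of even length. Indeed, in a solution we find such a cycle by following arcs to opposite values. Conversely, we can colour an even cycle alternately and treat its vertices like roots. The existence of an even directed cycle can be decided in polynomial time, by Robertson, Seymour and Thomas \cite{RST} and McCuaig \cite{McCuaig}. Finally, a clause with only one variable is an unsatisfiable component without marks. This gives:

\begin{lemma}\label{lem:nae}
Every component with a mark is satisfiable. Satisfiability of a system can be decided in polynomial time.
\end{lemma}

We need more than one solution. A \emph{substitution} replaces every variable by a constant or by a literal over a set of \emph{free} variables. It \emph{solves} the system if all clauses hold for all values of the free variables. Suppose that a satisfiable system is given together with disjoint \emph{blocks} of $b$ marks each. We look for a solving substitution that leaves a literal in every block, while each free variable controls at most $s$ marks.

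Fix a solution on the components without marks and discard them. Split each block into $6s^2$ groups of $s$ marks. Hall's theorem matches the clauses and the groups simultaneously to distinct variables. Use this matching of the clauses to define the digraph and the trails of $(*)$. Then every block has its own set of $6s^2$ roots, each carrying a mark of that block.

Write $r(P)$ for the root at which a trail $P$ ends. Call a variable \emph{shared} if it lies on two trails with different roots. For each trail $P$ that contains a shared variable, let $z(P)$ be the last one, and choose a trail $Q(P)$ through $z(P)$ with $r(Q(P))\neq r(P)$.

For each trail $Q$, list the trails $P$ with $Q(P)=Q$ in the order in which $Q$ first visits $z(P)$, breaking ties arbitrarily. Let $P'$ be the first trail after $P$ in this list with $r(P')\neq r(P)$, and put $r'(P):=r(P')$. If there is no such trail, put $r'(P):=r(Q)$. In both cases $z(P)$ reaches the two different roots $r(P)$ and $r'(P)$.

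All trails $P$ that select a given $P'$ have the same root, namely that of the predecessor of $P'$ in the list. So there are at most $s$ of them. Likewise, at most $s$ trails fall back on a given $Q$. Hence a root equals $r'(P)$ for at most $2s^2$ trails $P$. The graph on the roots with edges $\{r(P),r'(P)\}$ thus has maximum degree at most $2s^2+s\leq 3s^2$.

By Haxell's theorem \cite{Haxell}, disjoint vertex sets of size at least $2\Delta$ in a graph of maximum degree at most $\Delta$ have an independent transversal. So we can choose one root for every block such that no two chosen roots are adjacent. These are the free variables, and all other roots are set to $0$.

A shared variable on a trail $P$ reaches $z(P)$, and so reaches a root that is not free. Every non-root that reaches a non-free root is set to the constant opposite to that of an out-neighbour closer to the non-free roots. The remaining variables reach only free roots, and none of them is shared. Replace each remaining non-root by the negation of an out-neighbour closer to the roots. This substitution solves the system.

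Both ends of an arc lie on a common trail. Therefore each remaining variable becomes a literal of the unique root of the trails through it. It follows that a free root $r$ can occur only at the $s$ marks whose trails end at $r$. Suppose that it occurs at all of them. Then these trails contain no shared variable, so they cover a whole component, which has no other marks. If this component has a solution $\varphi$ in which its marks are not all equal, we redefine the substitution on it by $x\mapsto r\oplus\varphi(x)$. We have proved:

\begin{lemma}\label{lem:subst}
A satisfiable system with disjoint blocks of $b$ marks has a solving substitution with the following properties.
\begin{enumerate}
\item[(a)] In every block, some mark receives a literal.
\item[(b)] Every free variable occurs at no more than $s$ marks.
\item[(c)] If $s$ marks receive the same literal, then they lie in one component and have equal values in all its solutions.
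\end{enumerate}
\end{lemma}

\paragraph*{Decoding words}

The \emph{types} are the four sides $\rightarrow,\leftarrow,\uparrow,\downarrow$ and the numbers $3,\ldots,s$. The two sets $\{\rightarrow,\leftarrow,3,\ldots,s\}$ and $\{\uparrow,\downarrow,3,\ldots,s\}$, both of size $s$, are called \emph{complete}. Let $D$ consist of the colours of Lemma~\ref{lem:board} and of one \emph{wildcard} $\omega_T$ for every set $T$ of types that contains no complete set.

Let $n$ be a multiple of $b$ that is sufficiently large in terms of $s$ and $|D|$. Constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $s$ and $|D|$. We decode words by a function $\delta\colon\{0,1\}^n\to D$.

A \emph{pattern} $p$ is an $n$-tuple of constants and literals, and $p(y)$ is its word under an assignment $y$. It is \emph{wide} if it involves at least $\varepsilon n$ different variables. The \emph{outcome} of patterns $p_1,\ldots,p_m$ under $y$ records which of the words $p_i(y)$ are equal, together with all values $\delta(p_i(y))$. We call $\delta$ \emph{generic} if the following holds for all lists of $m\leq4s^2$ wide patterns and all outcomes. The probability of the outcome for uniform $y$ is within $2^{-\varepsilon n/4}$ of its probability when both $y$ and the decoding function are uniform.

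Choose $\delta$ at random, and fix the patterns and the outcome. Changing $\delta$ at a word $w$ changes the probability over $y$ by at most $c_w:=\sum_i\Pr[p_i(y)=w]$. We have $c_w\leq m2^{-\varepsilon n}$ and $\sum_wc_w=m$, so $\sum_wc_w^2\leq m^22^{-\varepsilon n}$. McDiarmid's inequality \cite{McDiarmid} bounds the probability of a deviation $t$ by $2\exp(-2t^2/\sum_w c_w^2)$. For $t=2^{-\varepsilon n/4}$ this is $\exp(-2^{\Omega(n)})$. Up to renaming variables, there are only $2^{O(n\log n)}$ lists and outcomes. Hence a generic $\delta$ exists, and we fix one.

Genericity controls boundedly many patterns. We now extend this to any finite family of patterns that is partitioned into \emph{classes} subject to the following conditions.
\begin{enumerate}
\item[(C1)] Every variable occurs in at most $s$ entries of the whole family.
\item[(C2)] For every class, at least $\varepsilon n$ variables occur in each of its patterns simultaneously. We call them its \emph{common} variables.
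\item[(C3)] Patterns from different classes have different entries in at least $\varepsilon n$ positions.
\end{enumerate}
A class has at most $s$ patterns by (C1) and (C2). Given a target $d_K\in D$ for every class $K$, we want all patterns of each $K$ to decode to $d_K$. Let $\nu_K(y)$ be the number of different words $p(y)$ with $p\in K$. Define
\[
f_K(y):=|D|^{\nu_K(y)}\cdot\mathbf 1[\delta(p(y))=d_K\text{ for all }p\in K],\qquad g_K:=f_K-1,
\]
and put $g_S:=\prod_{K\in S}g_K$ for a set $S$ of classes. Then $|g_K|\leq A:=|D|^s$. For fixed $y$ and a uniformly random decoding function, $g_K(y)$ has mean zero. We prove in four steps that, for our generic $\delta$ and uniform $y$,
\begin{equation}\label{eq:bias}
|\Ex\, g_S|\leq\eta^{|S|}\quad\text{for every nonempty }S,\text{ where }\eta=2^{-\Omega(n)}.
\end{equation}

\emph{Step 1: grouping classes.} Let $\gamma:=1/(16\cdot9^ss^2)$. For $K\in S$, start with the group $Q=\{K\}$ and the set $U$ of common variables of $K$. While some class of $S\setminus Q$ involves at least $\gamma|U|$ variables of $U$, add it to $Q$ and shrink $U$ to those variables. By (C1), we end with $|Q|\leq s$ and $|U|\geq\gamma^s\varepsilon n$. Call $K$ the \emph{leader} of $Q$, and write $U_Q$ for the final set $U$.

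A class involves at most $sn$ variables, so by (C1) it belongs to at most $s^2/(\gamma^s\varepsilon)$ of these groups. We can therefore greedily select $\Omega(|S|)$ pairwise disjoint groups. The \emph{parts} are the selected groups, the remaining classes of $S$, and one dummy part for each variable, which involves only that variable. For a selected group $Q$, each variable of $U_Q$ lies in at least one and at most $s$ other parts. Each other part involves at most $s\gamma|U_Q|$ variables of $U_Q$.

\emph{Step 2: separating variables.} Colour the parts independently and uniformly with $0,1,2$. For $i=1,2$, let $U_Q^i$ consist of those variables of $U_Q$ whose other parts all have colour $i$. Its size has mean at least $3^{-s}|U_Q|$ and variance at most $s^2\gamma|U_Q|^2$. By Chebyshev's inequality, it is smaller than $3^{-s}|U_Q|/2$ with probability at most $1/4$. Call $Q$ \emph{good} if it has colour $0$ and both sets have size at least $3^{-s}|U_Q|/2$. This has probability at least $1/6$. Fix a colouring in which at least a sixth of the selected groups are good.

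\emph{Step 3: factorizing.} Let $y_i$ denote the variables of the sets $U_Q^i$ with $Q$ good, and let $z$ denote all other variables. Each variable of $y_i$ lies in one good group, and otherwise only in parts of colour $i$. Hence
\[
g_S=F_1(y_1,z)\,F_2(y_2,z)\prod_{Q\text{ good}}g_Q(y_1,y_2,z),\qquad \|F_1\|_\infty\|F_2\|_\infty\leq A^{|S|}.
\]
With independent copies $y_1',y_2'$ of $y_1,y_2$, put
\[
B_Q(z):=\Ex\big[g_Q(y_1,y_2,z)\,g_Q(y_1',y_2,z)\,g_Q(y_1,y_2',z)\,g_Q(y_1',y_2',z)\;\big|\;z\big].
\]
This is an average of squares, so $0\leq B_Q\leq A^{4s}$. Different good groups use disjoint portions of $y_1$ and of $y_2$. Applying the Cauchy--Schwarz inequality twice for fixed $z$, and then Jensen's inequality, gives the first inequality in
\begin{equation}\label{eq:box}
|\Ex\,g_S|^4\leq A^{4|S|}\,\Ex\prod_{Q\text{ good}}B_Q\leq A^{4|S|}\prod_{Q\text{ good}}\big(\Ex\,B_Q^s\big)^{1/s}.
\end{equation}
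The second is Finner's inequality \cite{Finner}. It holds for nonnegative functions of independent variables whenever each variable is used by at most $s$ of the functions.

\emph{Step 4: a single group.} Let $K$ be the leader of a good group $Q$. The number $\Ex\,B_Q$ is the expectation of a bounded function of the outcome of at most $4s^2$ wide patterns. By genericity, it changes by only $O(2^{-\varepsilon n/4})$ if we replace $\delta$ by a random function. After this replacement, an assignment contributes zero unless a word in the factor $g_K(y_1,y_2,z)$ equals a word in one of the other factors. There are two ways in which this can happen.

The other word may come from another class, evaluated at the same point $(y_1,y_2,z)$. By (C1) and (C3), the two patterns differ in at least $\varepsilon n/(2s)$ positions that involve pairwise disjoint sets of variables. So the words are equal with probability at most $2^{-\varepsilon n/(2s)}$. Otherwise, the other word is independent of $y_i$ for some $i$. Every pattern of $K$ involves all variables of $U_Q^i$, so the words are then equal with probability at most $2^{-|U_Q^i|}$.

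Consequently $\Ex\,B_Q\leq2^{-\Omega(n)}$, and $\Ex\,B_Q^s\leq 2^{-\Omega(n)}$ because $B_Q$ is bounded. As there are $\Omega(|S|)$ good groups, \eqref{eq:box} implies \eqref{eq:bias} for large $n$.

\medskip
We finish with the induction that Dobrushin \cite{Dobrushin} used for polymer models. For a set $\cK$ of classes, let $Z(\cK):=\Ex\prod_{K\in\cK}f_K=\sum_{S\subseteq\cK}\Ex\,g_S$. Call two classes adjacent if they share a variable. Let $\overline S$ consist of $S$ and its neighbours, so that $|\overline S|\leq\Delta|S|$ with $\Delta:=s^2n$. We claim that
\[
Z(\cK)\geq\Big(1-\frac1{2\Delta}\Big)Z(\cK\setminus\{K\})>0\quad\text{for all }K\in\cK.
\]
We use induction on $|\cK|$, starting from $Z(\emptyset)=1$. Sorting the subsets of $\cK$ by the component that contains $K$ gives
\[
Z(\cK)=Z(\cK\setminus\{K\})+\sum_{\substack{K\in S\subseteq\cK\\ S\text{ connected}}}\Ex[g_S]\,Z(\cK\setminus\overline S).
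\]
Since $(1-\frac1{2\Delta})^\Delta\geq\frac12$, induction yields $0<Z(\cK\setminus\overline S)\leq2^{|S|}Z(\cK\setminus\{K\})$. At most $(e\Delta)^j$ connected sets of size $j$ contain $K$. By \eqref{eq:bias}, the sum is at most $\sum_{j\geq1}(2e\Delta\eta)^jZ(\cK\setminus\{K\})$ in absolute value. For large $n$ the series is below $1/(2\Delta)$, which proves the claim. So some assignment makes every $f_K$ positive:

\begin{lemma}\label{lem:decode}
Let a family of patterns be partitioned into classes that satisfy (C1)--(C3), and let $d_K\in D$ be given for every class $K$. Then some assignment $y$ has $\delta(p(y))=d_K$ for all $K$ and all $p\in K$.
\end{lemma}

\paragraph*{The language}

A type $\tau$ \emph{can read} a word as the colour $c$ if the word decodes to $c$, or to a wildcard $\omega_T$ with $\tau\in T$. The language $\Gamma$ consists of the following relations.
\begin{itemize}
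\item For each label $a$ there is a \emph{tile relation} of arity $4n$. It accepts four words if the types $\rightarrow,\leftarrow,\uparrow,\downarrow$, respectively, can read them as the four colours of a tile of $W_a$.
\item For each $j\in\{3,\ldots,s\}$ there is a \emph{guard} of arity $n$. It accepts a word if type $j$ can read it as some colour.
\end{itemize}
These relations are nonempty, because a generic $\delta$ is surjective. A tile constraint consists of four \emph{ports} and a guard constraint of one. A port is an $n$-tuple of variables together with its type.

We work with \emph{extended instances}. These consist of $\Gamma$-constraints and not-all-equal clauses, with repetitions allowed, such that every variable appears at most $s$ times in total, counted with multiplicity.

A \emph{frame} is a set of $s$ ports whose types form a complete set. A position $i\in\{1,\ldots,n\}$ is \emph{tied} in the frame if all its ports have the same variable there. That variable then appears nowhere else. A \emph{bundle} is a frame with more than $n/2$ tied positions. The variables at these positions are called \emph{inner}. The $s$ entries at any other position of a bundle form a \emph{seam}. Two bundles with a common port have a common tied position and hence coincide. A port is \emph{loose} if it belongs to no bundle.

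The instance defines a board whose cells are the tile constraints. We put $Ex=x'$ if a bundle contains the right port of $x$ and the left port of $x'$, and we define $N$ analogously. A \emph{cluster} consists of the tile constraints of a closed component of this board and the guards in its bundles. It has no loose ports.

Fix the values of all variables that are not inner. Call a bundle \emph{broken} if the entries of one of its seams do not all have the same value. The \emph{residual board} arises by deleting the adjacencies of the broken bundles. The ports of a bundle are now wide patterns over its own inner variables. Which of them carry equal words does not depend on these variables. By genericity, we can therefore prescribe the decoded value of each of the different words, since $|D|^{-s}>2^{-\varepsilon n/4}$.

In a broken bundle, each word is carried by fewer than $s$ ports. We can make it decode to the wildcard for their types, so that every port can read every colour. In an unbroken bundle, a single word must be read by a complete set of types. It must then decode to a colour, and every colour is available. This shows:

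\begin{lemma}\label{lem:extend}
Fix the variables that are not inner, and suppose that every loose port decodes to a wildcard $\omega_T$ whose set $T$ contains its type. Then the inner variables can be chosen to satisfy all $\Gamma$-constraints if and only if the residual board is tileable.
\end{lemma}

\paragraph*{Replacement rule $\mathcal R_1$}

Consider a cluster, and fix the variables in its seams. By Lemmas~\ref{lem:extend} and~\ref{lem:board}(a), its constraints can be satisfied exactly if its board is tileable or one of its seams is satisfied as a not-all-equal clause. So the following steps are correct.
\begin{itemize}
\item If the board of the cluster is tileable, delete the cluster.
\item If it is not tileable and the cluster has no seam, reject the instance.
\item If it is not tileable and the cluster has exactly one seam, replace the cluster by this seam, regarded as a clause.
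\end{itemize}

\paragraph*{Replacement rule $\mathcal R_2$}

Consider a component of the system of clauses that contains at least one clause.
\begin{itemize}
\item If it is unsatisfiable, reject the instance.
\item Otherwise, suppose that its variables have exactly $s$ appearances in ports, and that these have equal values in every solution of the component. Then delete the component and replace these $s$ appearances by one new variable.
\end{itemize}
The second step is correct because solutions can be complemented, so both common values occur. Its condition is tested by adding the $s$ appearances as a further clause and applying Lemma~\ref{lem:nae}.

Both rules preserve the bound on appearances. Unless it rejects, each application decreases twice the number of $\Gamma$-constraints plus the number of clauses. By Lemmas~\ref{lem:board}(b) and~\ref{lem:nae}, the rules can be applied exhaustively in polynomial time with an oracle for $L$. Bundles and clusters are recomputed after every step.

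\paragraph*{Reduced instances}

Consider an extended instance to which neither rule applies. We construct a solution. Every cluster has at least two seams. Designate two of them as \emph{optional} clauses, and let $\cN^+$ be the system formed by the clauses of the instance and all optional clauses. We will keep one optional clause from each cluster.

Call a frame \emph{loose} if all its ports are loose. A position of a loose frame is \emph{locked} in a subsystem of $\cN^+$ if its $s$ entries lie in one satisfiable component and have equal values in all solutions of that component. Adding these entries as a clause makes the component unsatisfiable. By Lemma~\ref{lem:nae}, its variables then have no appearances besides those in its clauses and these $s$ entries. In particular, a component locks at most one position of at most one frame. Similarly, the variables of an unsatisfiable component appear only in its clauses. So a locking or unsatisfiable component of a subsystem is also a component of $\cN^+$.

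If a position is locked in $\cN^+$ but not tied, its component contains an optional clause, as otherwise $\mathcal R_2$ would apply.

Next, every unsatisfiable component of $\cN^+$ contains at least two optional clauses. It contains at least one by $\mathcal R_2$. Suppose that $c$ is the only one. After deleting $c$, all resulting components have marks and are therefore satisfiable. Every solution makes the entries of $c$ equal. These entries lie in a single component, since components can be complemented independently. That component contains a clause, because a seam has at least two different variables. Its appearances in ports are exactly the entries of $c$. So $\mathcal R_2$ applies, a contradiction.

We define two matchings on the optional clauses. The first pairs the two optional clauses of each cluster. The second pairs two optional clauses in each unsatisfiable component. In addition, for each loose frame we take one optional clause from the component of each position that is locked but not tied. We pair these clauses up, leaving at most one over, and add the pairs to the second matching.

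The union of two matchings is bipartite. Let $\cN$ arise from $\cN^+$ by deleting the optional clauses on one side of a bipartition. Exactly one clause of every pair is deleted. Thus $\cN$ is satisfiable and contains a seam of every cluster. A loose frame has $t\leq n/2$ tied positions, since it is not a bundle. So the number of its positions that are locked in $\cN$ is at most
\[
t+\lceil(n-t)/2\rceil\leq 3n/4+1.
\]

Regard $\cN$ as a system on the variables that are not inner. Identify the appearances in loose ports with distinct marks of their variables, which the bound on appearances permits. Each position of a loose port is locked in $\cN$ for at most one frame containing that port. Order the positions of the port so that those locked for the same frame are consecutive, and cut this order into $n/b$ blocks of size $b$. For each loose frame containing the port, at least $(n/4-1)/b-2\geq n/(5b)$ of these blocks contain no position locked for that frame.

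Apply Lemma~\ref{lem:subst} to $\cN$ and these blocks. The loose ports become patterns with three properties:
\begin{enumerate}
\item[(i)] Every free variable occurs in at most $s$ entries.
\item[(ii)] Every pattern has at least $n/b$ non-constant entries.
\item[(iii)] Every loose frame has at least $n/(5b)$ positions at which its entries are not all identical.
\end{enumerate}
For (iii), take one port of the frame and a block without positions locked for the frame. By Lemma~\ref{lem:subst}(a), the port has a literal at some position of this block. By Lemma~\ref{lem:subst}(c), the other ports cannot all have that literal there.

Join two of these patterns if they differ in fewer than $\varepsilon n$ positions, and take the connected components as classes. Then (C1) and (C3) hold. A connected set of at most $s+1$ patterns is identical outside a set of at most $s\varepsilon n=n/(10b)$ positions. By (ii), its patterns all have the same literal in at least $9n/(10b)$ positions. By (i), such a set has at most $s$ members. So every class has at most $s$ patterns and at least $9n/(10sb)\geq\varepsilon n$ common variables, which is (C2).

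By (iii), no class is a frame. Hence the set $T$ of types in a class contains no complete set, and we can take $\omega_T$ as its target. Lemma~\ref{lem:decode} now gives values for the variables that are not inner, such that $\cN$ is satisfied and every loose port decodes to a wildcard containing its type.

All clauses of the instance belong to $\cN$ and are therefore satisfied. Every cluster has a broken bundle, so the residual board has no closed component. It is tileable by Lemma~\ref{lem:board}(a), and Lemma~\ref{lem:extend} completes the solution. We conclude:

\begin{lemma}\label{lem:reduced}
An extended instance to which neither $\mathcal R_1$ nor $\mathcal R_2$ applies is satisfiable.
\end{lemma}

Hence an instance of \Sat{\Gamma}{s} is satisfiable exactly if exhaustive application of the rules does not reject it. This is a polynomial-time Turing reduction to $L$. An instance of \Sat{\Gamma}{(s-1)} has no tied positions and no clauses. No rule applies to it, so it is satisfiable.

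For the converse reduction, take the board of Lemma~\ref{lem:board}(c) for a word $w$. For each adjacency, create $n$ new variables and use them in the two corresponding ports and in one guard of each type $3,\ldots,s$. Every variable appears exactly $s$ times. The variables of each constraint are distinct, because no cell is adjacent to itself. There are no seams and no loose ports. By Lemma~\ref{lem:extend}, the instance is satisfiable if and only if $w\in L$. Since $L\neq\{0,1\}^*$, we also obtain $s_0(\Gamma)=s$.

Finally, let $R$ be the Cartesian product of the relations of $\Gamma$. An $R$-constraint is a conjunction of $\Gamma$-constraints. Conversely, a $\Gamma$-constraint becomes an $R$-constraint when the other factors are filled with new variables. Neither translation changes the number of appearances of an existing variable. This establishes our main result:

\begin{theorem}\label{thm:main}
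For every $s\geq3$ and every $L\in\NP$ there is a boolean relation $R$ with $s_0(R)=s$ such that $L$ has a polynomial-time many-one reduction to \Sat{R}{s}, and \Sat{R}{s} has a polynomial-time Turing reduction to $L$.
\end{theorem}

Assume that $\PP\neq\NP$. By Ladner's theorem \cite{Ladner}, some $L\in\NP\setminus\PP$ is not \NP-hard even under Turing reductions. The corresponding problem \Sat{R}{s} has the same properties. As \USat{R} is not in \PP, the relation $R$ is hard, and Theorem~\ref{thm:jump} applies to all larger bounds.

Moreover, $R$ can be computed from a machine for $L$ and its time bound. The requirements on $n$ are effective, and a generic $\delta$ can be found by exhaustive search. Given any Turing machine $H$, let $L_H$ consist of the encodings $w$ of satisfiable formulae such that $H$ halts on the empty input within $|w|$ steps. If $H$ never halts, then $L_H$ is empty and the resulting problem is in \PP. Otherwise $L_H$, and with it the resulting problem, is \NP-complete. These two observations give:

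\begin{corollary}\label{cor:nodichotomy}
Assume that $\PP\neq\NP$, and let $s\geq3$.
\begin{enumerate}
\item[(a)] There is a boolean relation $R$ such that \Sat{R}{t} is trivial for $t<s$, is \NP-complete for $t>s$, and is neither in \PP\ nor \NP-complete for $t=s$.
\item[(b)] Given a boolean relation $R$, it is undecidable whether \Sat{R}{s} is in \PP, and undecidable whether it is \NP-complete.
\end{enumerate}
\end{corollary}

\section{Conclusion}

For a hard unate language with a finite threshold of at least three, the first bound that admits an unsatisfiable instance already gives \NP-completeness. {\sc Monotone 3-Sat-4} is one such case. For other hard languages, at most one bound lies between the trivial and the \NP-complete range. This bound can be any $s\geq3$, and the problem there can have any complexity within \NP, up to polynomial-time Turing reductions. So, unless $\PP=\NP$, the constants in the dichotomy of Dalmau and Ford cannot be dispensed with for any $s\geq3$. Since our algorithm handles extended instances, Theorem~\ref{thm:main} also holds when variables may repeat within a constraint and are counted with multiplicity.

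Our relations have very large arity, which depends on $s$ and $L$. It would be interesting to classify the problems at the threshold for relations of small arity and for symmetric relations.

\end{document}
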